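# Two-Sided Bounds for Worst-Case Mission Failure Probability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic real-time scheduling analysis produces upper bounds on the probability of a deadline miss. Several safe bounds have followed the refutation of the probabilistic critical instant, but they can exceed the true worst case by arbitrarily large factors. This paper bounds the true worst case from both sides. We consider $n$ constrained-deadline sporadic tasks with independent execution times under uniprocessor fixed-priority preemptive scheduling. We study the largest probability, over release patterns fixed in advance, that some deadline is missed during a mission at least as long as every period. Repeating one synchronous burst attains this probability up to a factor of $O(n)$ times a logarithm under rate-monotonic priorities, and $O(n^2)$ times a logarithm under arbitrary priorities. For deadline-monotonic priorities and sufficiently long missions, we construct one periodic pattern that does not depend on the execution time distributions. Its failure probability, multiplied by $O(\kappa/\varepsilon^3)$, bounds that of every pattern on a processor $1+\varepsilon$ times faster, where $0<\varepsilon\le1$ and $\kappa$ is the largest ratio of period to deadline. Without the extra speed, any such pattern can lose a factor $\Omega(n)$.

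## I. Introduction

*Probabilistic* real-time scheduling analysis models execution times by distributions and asks how likely a deadline miss is. Its usual motivation comes from safety standards such as ISO 26262, which limit the rate of failures. A designer therefore needs the probability that *any* deadline is missed during a given time of operation. An upper bound on this probability can certify a system. When the bound is too large, only a comparable lower bound can tell whether the system or the analysis is at fault.

For deterministic tasks, the critical instant [1] settles both sides. The busy period that follows a synchronous release is the longest one, and it can actually occur. For random execution times, Chen et al. [2] showed that the synchronous release does not give the *Worst-Case Deadline Failure Probability* (WCDFP) of a job. Liu et al. [3] obtained a much better safe bound than [2] by summing over the possible starting points of the busy period. Their evaluation compares upper bounds with one another. It leaves open how large the true worst case is and which release patterns come close to it.

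We answer these questions, up to the factors below, for the *Worst-Case Mission Failure Probability* $\mathrm{WCMFP}(H)$. This is the largest probability of a miss in a mission of length $H$. The task model is that of [2], [3]: one processor, constrained deadlines, independent execution times, and release times fixed in advance.

1. **Every task set (Theorem 3).** For $H\ge\max_iT_i$, we compute a number $A$ from synchronous busy periods such that
$$\frac A4\le \mathrm{WCMFP}(H)\le 108\,(n+I)\,A\ln\frac{e\lceil H/T_{\min}\rceil}{A}.$$
Here $I$ counts the pairs of tasks that are not in rate-monotonic (RM) order. An explicit pattern achieves the lower bound, and the factor $n$ cannot be dropped.

2. **One pattern for all distributions (Theorem 4).** Under deadline-monotonic (DM) priorities, one periodic pattern is worst up to a factor $O(\kappa/\varepsilon^3)$, provided that all other patterns run at speed $1+\varepsilon$. This holds for $0<\varepsilon\le1$ and $H\ge20\max_iT_i/\varepsilon$. For implicit deadlines $\kappa=1$, so the factor depends on $\varepsilon$ alone. Theorem 5 shows that the extra speed is necessary.

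3. **Single jobs (Theorems 1 and 2).** Let late jobs be aborted, and let $\pi_k$ be the probability that the synchronous busy period exceeds the deadline of $\tau_k$. Then $\mathrm{WCDFP}_k=O(k\pi_k\ln(e/\pi_k))$, whatever the periods. If higher-priority tasks never miss, the factor $k$ disappears and $\pi_k$ is a lower bound.

The main step replaces the sum over starting points. We read the past jobs in reverse order and cut them into independent synchronous busy periods. Few of these can contribute to the backlog, and a correlation inequality controls the contribution of each.

## II. System Model and Definitions

Tasks $\tau_1,\dots,\tau_n$ run on one preemptive processor, and a smaller index means a higher priority. Task $\tau_i$ has a minimum inter-arrival time (period) $T_i$ and a relative deadline $0<D_i\le T_i$. Its jobs have execution times distributed as $\mathcal C_i$, which takes finitely many positive values. All execution times are independent. A job that is unfinished at its deadline *misses* it and is aborted.

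A *release pattern* $\xi$ fixes all release times, independently of the execution times. Time is real-valued, so our upper bounds also cover the discrete-time model of [3]. The processor has speed $1$ unless stated otherwise. At speed $v$ it performs $v$ units of work per time unit.

**Definition 1.** $\mathrm{WCDFP}_k$ is the supremum, over all patterns and all jobs of $\tau_k$, of the probability that the job misses its deadline.

**Definition 2.** $\mathrm{MFP}^\xi(H)$ is the probability of at least one miss when the jobs of $\xi$ released in $[0,H)$ are scheduled. We put $\mathrm{WCMFP}(H)=\sup_\xi \mathrm{MFP}^\xi(H)$, and write $\mathrm{WCMFP}_v(H)$ for its value at speed $v$.

Definition 2 concerns only the schedule up to the first miss. It therefore does not depend on how late jobs are handled.

A job is *pending* at $t$ if it was released strictly before $t$ and has neither finished nor been aborted by $t$. Each task has at most one pending job. An instant is *level-$i$ busy* if a job of $\tau_1,\dots,\tau_i$ is pending, and *level-$i$ idle* otherwise. We write $W_i[s,u)$ for the total work released by $\tau_1,\dots,\tau_i$ in $[s,u)$.

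An *array* for a set of tasks is a family $X=(X_{i,y})_{y\ge1}$ of independent variables, with one row per task and $X_{i,y}$ distributed as $\mathcal C_i$. For a vector $c$ of nonnegative integers, let
$$X[c]=\sum_i\sum_{y\le c_i}X_{i,y}.$$
Inequalities between vectors are componentwise.

**Definition 3.** Let $\alpha_i(t)=\lceil t/T_i\rceil$. The *synchronous busy period* of an array is
$$\mathrm{BW}(X)=\min\{t>0: X[\alpha(t)]\le t\},$$
or $\infty$ if there is no such $t$. For an array of $\tau_1,\dots,\tau_k$, put $\pi_k=\mathbb P(\mathrm{BW}>D_k)$.

Our bounds use the function
$$\Psi(x)=\int_0^1\min\{1,x/z\}\,dz .$$
It equals $x\ln(e/x)$ on $(0,1]$ and $1$ for $x\ge1$. It is nondecreasing and concave with $\Psi(0)=0$, so $\Psi(cx)\le c\Psi(x)$ for $c\ge1$.

## III. Review of Existing Results

Early analyses, such as [4], considered only the synchronous release. They used $\pi_k$ or the larger quantity
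$$\rho=\inf_{0<t\le D_k}\mathbb P\big(X[\alpha(t)]>t\big).$$
Neither is a safe bound on $\mathrm{WCDFP}_k$ [2]. The two repairs in [2], carry-in and inflation, enlarge the workload in this expression, so both are at least $\rho$. However, $\rho$ can itself be far too large. Consider two tasks, each taking its larger execution time with probability $p$:

- $\tau_1$: $T_1=D_1=4$, $\mathcal C_1\in\{1,3\}$.
- $\tau_2$: $T_2=D_2=6$, $\mathcal C_2\in\{1,2\}$.

The workload exceeds $t=4$ with probability $p^2$, and it exceeds $t=6$ with probability $p^2$. Exceeding both takes three long jobs. Thus $\rho=p^2$ and $\pi_2=p^3$. Our results give $p^3\le\mathrm{WCDFP}_2\le\Psi(p^3)$.

Liu et al. [3] bound the contribution of each starting point by $\rho$ and also by a tail of $\mathrm{BW}$. Their argument yields $\mathrm{WCDFP}_k\le N\pi_k$, where
$$N=1+\sum_{i<k}\big\lceil (D_i+\dots+D_{k-1})/T_i\big\rceil .$$
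Their starting point results from $k-1$ binary choices, so $N$ can also be replaced by $2^{k-1}$. The loss thus grows with the ratio of the periods, or exponentially with $k$.

Their final bound can be close to $1$ when the true value is small. For a positive integer $h$, take:

- $\tau_1$: $T_1=D_1=2$, $\mathcal C_1=1$.
- $\tau_2$: $T_2=D_2=4h$, with $\mathcal C_2=2h$ with probability $p$ and $h$ otherwise.
- $\tau_3$: $T_3=D_3=4h$, $\mathcal C_3=h$.

Here $\rho=\pi_3=p$, and a long first job of $\tau_2$ gives $\mathrm{BW}\ge6h$. At least $h+1$ starting points are then charged $\rho$, so the bound of [3] is at least $1-(1-p)^{h+1}$. Theorem 1 gives $\Psi(2p)$ for every $h$.

## IV. New Analysis

### A. Preparation

We first record the standard workload characterization of a miss.

**Lemma 1.** At speed $v$, some deadline no later than $t$ is missed if and only if there are a job of some $\tau_k$, released at $r\le t-D_k$, and a time $s\le r$ such that
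$$W_k[s,u)>v(u-s)\quad\text{for all }u\in(r,r+D_k].\tag{1}$$
In that case the job and $s$ can be chosen so that $s$ is a release time and the inequality holds for all $u\in(s,r+D_k]$.

*Proof.* Suppose a job of $\tau_k$ released at $r$ misses. Let $s\le r$ be the last level-$k$ idle instant, which is a release time. For $u\in(s,r+D_k]$, the processor spends all of $(s,u)$ on jobs counted in $W_k[s,u)$, and one of them is unfinished at $u$. This gives the inequality.

Conversely, suppose (1) holds and no deadline up to $t$ is missed. The job finishes at some $u\in(r,r+D_k]$. By then all jobs of $\tau_1,\dots,\tau_k$ released before $u$ have finished, which contradicts (1). ∎

In particular, if a subset of the jobs has a miss by time $t$ when run alone, then so does the whole set.

For the rest of this section, fix $k$, a pattern, a length $L>0$, and a reference time, which we shift to $0$. Let $\pi=\mathbb P(\mathrm{BW}>L)$ for the tasks $\tau_1,\dots,\tau_k$. The *backlog* $B$ is the remaining work of their jobs that are pending at $0$. We say that an *overload* occurs if
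$$B+W_k[0,u)>u\quad\text{for all }u\in(0,L].$$
An overload occurs if a job of $\tau_k$ released at $0$ misses and $L=D_k$. It also occurs if every instant of $(0,L]$ is level-$k$ busy.

Let $X_{i,y}$ be the execution time of the $y$-th *last* job of $\tau_i$ released before $0$. Let $X'_{i,y}$ be that of its $y$-th job released at or after $0$. After padding with independent copies, $X$ and $X'$ are independent arrays.

If the last release of $\tau_i$ before $0$ is at $r$, put $\psi_i=\max\{0,r+T_i\}$. If there is none, put $\psi_i=0$. Then $0\le\psi_i<T_i$. The numbers of releases of $\tau_i$ in $[-x,0)$ and in $[0,u)$ are at most
$$\beta_i(x)=\Big\lfloor\frac{x+\psi_i}{T_i}\Big\rfloor\quad\text{and}\quad\varphi_i(u)=\Big\lceil\frac{u-\psi_i}{T_i}\Big\rceil ,$$
respectively. These expressions count the points of $\psi_i+T_i\mathbb Z$ in the two intervals. A half-open interval of length $t$ contains at most $\alpha_i(t)$ such points, so
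$$\beta(x)\le\alpha(x),\qquad \beta(x+x')\le\alpha(x)+\beta(x'),\qquad \beta(x)+\varphi(u)\le\alpha(x+u).\tag{2}$$

Define the *slack* of the future by
$$U=U(X')=\max_{0<u\le L}\big(u-X'[\varphi(u)]\big).$$
The maximum exists because $\varphi$ is a left-continuous step function. An overload implies $B>U$.

### B. Bounding the Backlog by Synchronous Busy Periods

We treat the reversed past $X$ as if it had been released synchronously. Let $R=\min\{\mathrm{BW}(X),L\}$. The first $\alpha_i(R)$ entries of each row form the first *block*. Its *length* is $R$, and its *height* is
$$M=\begin{cases}\max_{0\le x<R}\big(X[\beta(x)]-x\big)&\text{if }\mathrm{BW}(X)\le L,\\ \infty&\text{otherwise.}\end{cases}$$
Note that $M\ge0$, and that a block of finite height contains at most $R$ units of work.

The variable $R$ takes finitely many positive values, and the event $\{R=t\}$ depends only on the first $\alpha(t)$ entries. Removing the block therefore leaves an array that is independent of the block. Repeating the construction gives independent, identically distributed pairs $(R_j,M_j)$, $j\ge1$.

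Put $\sigma_0=0$ and $\sigma_j=R_1+\dots+R_j$. For $\sigma_j\le x<\sigma_{j+1}$, define
$$\nu(x)=\alpha(R_1)+\dots+\alpha(R_j)+\beta(x-\sigma_j).$$
By (2), $\nu$ is nondecreasing and $\nu\ge\beta$. It is right-continuous, and
$$\nu_i(\sigma_{j+1})\ge\nu_i(\sigma_j)+1.\tag{3}$$

We say that the $y$-th last job of $\tau_i$ is *counted at $x$* if $y\le\nu_i(x)$. Every job released in $[-x,0)$ is counted at $x$. A job pending at $-x$ is the last one of its task released before $-x$, so its index satisfies
$$y\le\beta_i(x)+1.\tag{4}$$

We now adapt the backward extension of the busy period from [2], [3]. The change is that we extend only until a pending job is counted. Put $x_{k+1}=0$ and consider $i=k,\dots,1$ in turn:

- If a job $J_i$ of $\tau_i$ is pending at $-x_{i+1}$ and is not counted at $x_{i+1}$, let $x_i$ be the least $x$ at which it is counted.
- Otherwise, let $x_i=x_{i+1}$.

The job $J_i$ is counted once $-x$ reaches its release time, so it is pending throughout $(-x_i,-x_{i+1}]$. Consequently,
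$$\text{every instant of }(-x_1,-x_{i+1}]\text{ is level-}i\text{ busy.}\tag{5}$$

**Lemma 2.** If $x_1\le\sigma_z$ with $z\ge1$, then $B\le\max_{j\le z}M_j$.

*Proof.* Let $J$ be a job of some $\tau_i$, $i\le k$, that executes in $(-x_1,0)$ or is pending at $0$. By (5) at level $i-1$, it does not execute in $(-x_1,-x_i]$. Hence one of the following holds:

- It is pending at some instant of $(-x_i,-x_{i+1}]$, so it is $J_i$.
- It is pending at $-x_{i+1}$, so it is $J_i$ or is counted at $x_{i+1}$.
- It is released in $[-x_{i+1},0)$, so it is counted at $x_{i+1}$.

In each case $J$ is counted at $x_1$. By (5), these jobs occupy the processor throughout $(-x_1,0)$, and they have $B$ units of work left at $0$. Thus $B\le X[\nu(x_1)]-x_1$.

We may assume that $M_1,\dots,M_z$ are finite. Each complete block then contributes at most its length to $X[\nu(x_1)]$. If $\sigma_j\le x_1<\sigma_{j+1}$ with $j<z$, this gives $B\le M_{j+1}$. If $x_1=\sigma_z$, it gives $B\le0\le M_1$. ∎

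### C. Bounding the Number of Blocks

**Lemma 3.** If $x_{i+1}\le\sigma_j$, then $x_i\le\sigma_{j+1}$.

*Proof.* If $J_i$ exists, then by (4) and (3) its index is at most $\nu_i(\sigma_j)+1\le\nu_i(\sigma_{j+1})$. ∎

So each task costs at most one block. Fewer blocks are needed when the higher-priority tasks have had no long busy period.

**Definition 4.** The schedule is *calm* if, for each $i<k$, every closed interval of length $2T_i$ ending no later than the reference time contains a level-$i$ idle instant.

**Lemma 4.** There is a stopping time $Z$ for the sequence of blocks, with $\mathbb EZ\le18$, such that $x_1\le\sigma_Z$ whenever the schedule is calm.

*Proof.* Assume the schedule is calm. Fix $a\ge2$ and put $Q=R_{a-1}+R_a$. We first show
$$x_1\le\sigma_a+2Q.\tag{6}$$
Suppose $x_1>\sigma_a$, and choose $i$ with $x_{i+1}\le\sigma_a<x_i$. Lemma 3 gives $x_k\le\sigma_1$, so $i<k$. The job $J_i$ is pending at $-\sigma_a$ and is not counted at $\sigma_a$. By (4), $\nu_i(\sigma_a)\le\beta_i(\sigma_a)$. Together with (3) and (2), this gives
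$$\nu_i(\sigma_{a-2})+2\le\nu_i(\sigma_a)\le\beta_i(\sigma_a)\le\nu_i(\sigma_{a-2})+\alpha_i(Q).$$
Hence $\alpha_i(Q)\ge2$, that is, $T_i<Q$. By (5), all of $(-x_1,-\sigma_a]$ is level-$i$ busy. Calmness gives $x_1-\sigma_a\le2T_i$, and (6) follows.

Now divide the blocks into consecutive groups of six, and each group into three consecutive pairs. Call a group *good* if its first pair is no longer, in total length, than either of the other two. Groups are good independently, each with probability at least $1/3$ by symmetry.

Let $Z$ be the index of the last block of the first good group. Then $\mathbb EZ\le18$, and (6) with $a=Z-4$ gives $x_1\le\sigma_Z$. ∎

### D. Bounding the Joint Probability of Backlog and Interference

We use Harris' inequality [5], in the form given in [6]. If two events are both nondecreasing in the same finite family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.

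**Lemma 5.** For every real $a$, $\ \mathbb P(M>a)\,\mathbb P(U\le a)\le\pi$.

*Proof.* Let $\ell$ be the least $x\in[0,L)$ with $X[\beta(x)]-x>a$, and put $\ell=L$ if there is none. The value of $\ell$ is $0$, $L$, or a jump point of $\beta$. By the definition of the height,
$$\{M>a\}=\{\mathrm{BW}(X)>\ell\}.$$

The event $\{\ell=x\}$ depends only on the first $\beta(x)$ entries of $X$. Condition on $\ell$ and on the first $\beta(\ell)$ entries. The remaining entries form an array $X''$ with the original distribution. Both $\{\mathrm{BW}(X)>\ell\}$ and $\{U(X'')\le a\}$ are nondecreasing in $X''$. Applying Harris' inequality and then averaging gives
$$\mathbb P\big(\mathrm{BW}(X)>\ell,\ U(X'')\le a\big)\ge\mathbb P(M>a)\,\mathbb P(U\le a).$$

On the event on the left, $X[\alpha(t)]>t$ for $0<t\le\ell$. For $\ell<t\le L$, (2) gives
$$X[\alpha(t)]\ge X[\beta(\ell)]+X''[\varphi(t-\ell)]>(\ell+a)+(t-\ell-a)=t.$$
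So this event implies $\mathrm{BW}(X)>L$, and its probability is at most $\pi$. ∎

**Lemma 6.**

(a) If $k\ge2$ and $\tau_k$ releases a job at $0$, then $\mathbb P(\text{overload})\le\Psi((k-1)\pi)$.

(b) In all cases, $\mathbb P(\text{overload and calm})\le\Psi(18\pi)$.

*Proof.* Let $Z\ge1$ be a stopping time for the blocks with finite mean, and let $G(a)=\mathbb P(U\le a)$. The event $\{Z\ge j\}$ is independent of $M_j$. Whenever $G(a)>0$, Lemma 5 therefore gives
$$\mathbb P\Big(\max_{j\le Z}M_j>a\Big)\le\sum_{j\ge1}\mathbb P(Z\ge j)\,\mathbb P(M>a)\le\frac{\pi\,\mathbb EZ}{G(a)}.$$
The slack $U$ is independent of the blocks, and $\mathbb P(G(U)\le z)\le z$ for $0\le z\le 1$. Hence
$$\mathbb P\Big(\max_{j\le Z}M_j>U\Big)\le\mathbb E\min\Big\{1,\frac{\pi\,\mathbb EZ}{G(U)}\Big\}\le\Psi(\pi\,\mathbb EZ).$$
By Lemma 2, an overload with $x_1\le\sigma_Z$ implies the event on the left.

In (a), no job of $\tau_k$ is pending at $0$, so $x_k=0$. By Lemma 3 we can take $Z=k-1$. In (b), take $Z$ from Lemma 4. ∎

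## V. Bounding WCDFP and WCMFP

### A. The Bounds on WCDFP

Clearly $\mathrm{WCDFP}_1=\pi_1$.

**Theorem 1.** For every $k\ge2$, $\ \mathrm{WCDFP}_k\le\Psi((k-1)\pi_k)$.

*Proof.* Apply Lemma 6(a) at the release time of the analyzed job, with $L=D_k$. ∎

The number $\pi_k$ ignores the work discarded by abortion, so it need not be a lower bound. We obtain two-sided estimates in two settings.

**Theorem 2.**

(a) If $\pi_i=0$ for all $i<k$, then $\pi_k\le\mathrm{WCDFP}_k\le\Psi(18\pi_k)$.

(b) Suppose that $\mathcal C_i\le D_i$ always holds for every $i$, and let $0<\varepsilon\le1$ and $\Lambda=D_{\max}/D_{\min}$. Let $\delta_v$ be $\max_k\mathrm{WCDFP}_k$ at speed $v$, and let $\pi^+$ be $\max_k\pi_k$ at speed $1+\varepsilon$. Then
$$\delta_{1+\varepsilon}\le\Psi(n\pi^+)\le\Psi\big(n^2(1+\ln\Lambda)\,\delta_1/\varepsilon\big).$$

*Proof.* (a) For each $i<k$ there is a $t\in(0,D_i]$ such that $W_i[s,s+t)\le t$ for every $s$, even with the largest execution times. So every level-$i$ idle instant is followed by another within $D_i$. Hence the schedule is always calm, and no higher-priority job misses. Lemma 6(b) gives the upper bound. Under the synchronous release, the first job of $\tau_k$ misses with probability exactly $\pi_k$.

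(b) The first inequality follows from Theorem 1. For the second, run the synchronous periodic pattern at speed $1$. Suppose that $W_k[0,t)>(1+\varepsilon)t$ for all $t\in(0,D_k]$, and that the first job of $\tau_k$ nevertheless finishes at some $t\le D_k$. Then more than $\varepsilon t$ units of higher-priority work have been discarded by time $t$.

If the $y$-th job of $\tau_i$ is aborted by time $t$, then $yD_i\le t$. So $y\le\Lambda$, and the job loses at most $D_i\le t/y$ units of work. It follows that
$$\sum_{i<k}\sum_{y\le\Lambda}\frac1y\,\mathbf 1\{\text{job }y\text{ of }\tau_i\text{ is aborted}\}>\varepsilon.$$
This sum has mean at most $(k-1)(1+\ln\Lambda)\delta_1$. Apply Markov's inequality, and add $\delta_1$ for the case that the job of $\tau_k$ misses. This gives $\pi^+\le n(1+\ln\Lambda)\delta_1/\varepsilon$. ∎

### B. The Bounds on WCMFP

A higher-priority task with a long period cannot be released together with every job of $\tau_k$. We account for this with the pairs
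$$\mathcal P=\{(k,k):1\le k\le n\}\ \cup\ \{(k,j):j<k,\ T_j>T_k\}.$$
Thus $|\mathcal P|=n$ under RM, and $|\mathcal P|\le n(n+1)/2$ always. For $(k,j)\in\mathcal P$, let $S_{k,j}=\{\tau_i:i\le k,\ T_i\le T_j\}$, and let $\pi_{k,j}=\mathbb P(\mathrm{BW}>D_k)$ for an array of $S_{k,j}$. Define
$$A=\min\Big\{1,\ \max_{(k,j)\in\mathcal P}\lceil H/T_j\rceil\,\pi_{k,j}\Big\}.$$

**Lemma 7.** If $H\ge\max_iT_i$, some pattern that repeats one synchronous burst has $\mathrm{MFP}^\xi(H)\ge A/4$.

*Proof.* Take a maximizing pair $(k,j)$. In a *burst*, each $\tau_i\in S_{k,j}$ releases jobs at those offsets $0,T_i,2T_i,\dots$ that are smaller than $D_k$. Start a burst at each multiple of $2T_j$. This is a legal pattern, since $D_k\le T_j$ and $T_i\le T_j$.

At least $\lfloor(H/T_j+1)/2\rfloor\ge\lceil H/T_j\rceil/3$ bursts fit in $[0,H)$. Each independently has $\mathrm{BW}>D_k$ with probability $\pi_{k,j}$, and this causes a miss by Lemma 1. Hence $\mathrm{MFP}^\xi(H)\ge1-e^{-A/3}\ge A/4$. ∎

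**Lemma 8.** $\displaystyle \mathrm{WCMFP}(H)\le6\sum_{(k,j)\in\mathcal P}\lceil H/T_j\rceil\,\Psi(18\pi_{k,j})$.

*Proof.* Fix a pattern with releases in $[0,H)$. Give each task $\tau_k$ two kinds of *checkpoints* $(w,L)$:

- $w$ is a release time of $\tau_k$ and $L=D_k$. The checkpoint *fails* if that job misses.
- $w\in[0,H)$ is a multiple of $T_k$ and $L=T_k$. The checkpoint *fails* if all of $(w,w+T_k]$ is level-$k$ busy.

*Counting checkpoints.* For a checkpoint of $\tau_k$, consider $\tau_k$ and the higher-priority tasks that release a job in $[w-2T_k,w+T_k)$. Let $\tau_j$ have the longest period among them, choosing $j=k$ if possible. Assign the checkpoint to $(k,j)\in\mathcal P$. This assignment depends only on the pattern.

At most $2\lceil H/T_k\rceil$ checkpoints are assigned to $(k,k)$. For $j<k$, a release of $\tau_j$ at $r$ accounts only for checkpoints with $w\in(r-T_k,r+2T_k]$, and there are at most six of these. So each pair receives at most $6\lceil H/T_j\rceil$ checkpoints.

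*The first failure.* If a deadline is missed, select a failing checkpoint with the least value of $w+L$. It suffices to show that a given checkpoint assigned to $(k,j)$ is selected with probability at most $\Psi(18\pi_{k,j})$.

Suppose it is selected. Then no deadline up to $w$ is missed. Moreover, for every $i$, each closed interval of length $2T_i$ ending by $w$ contains a level-$i$ idle instant. Indeed, such an interval either contains a time $t\le0$, which is idle, or covers a checkpoint of $\tau_i$ of the second kind, which has not failed.

Now delete the jobs of all tasks outside $S_{k,j}$. By Lemma 1, the reduced pattern also misses no deadline up to $w$. In both schedules, an instant $t\le w$ is therefore level-$i$ busy exactly when $W_i[s,t)>t-s$ for some $s<t$. So idle instants up to $w$ stay idle, and the reduced schedule is calm at reference time $w$.

The two schedules share a level-$k$ idle instant in $[w-2T_k,w]$. From that instant until $w+T_k$ they have the same releases of $\tau_1,\dots,\tau_k$. Hence the checkpoint also fails in the reduced schedule, which gives an overload there. Lemma 6(b), applied to the tasks $S_{k,j}$ with $L\ge D_k$, bounds the probability of this by $\Psi(18\pi_{k,j})$. ∎

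**Theorem 3.** Consider any priority order, and let $H\ge\max_iT_i$. If $A=0$, then $\mathrm{WCMFP}(H)=0$. Otherwise
$$\frac A4\le\mathrm{WCMFP}(H)\le108\,|\mathcal P|\,A\,\ln\frac{e\lceil H/T_{\min}\rceil}{A}.$$

*Proof.* Lemma 7 gives the lower bound, and Lemma 8 gives the case $A=0$. The upper bound is trivial if $A=1$. If $0<A<1$, consider a term of Lemma 8 and put $c=\lceil H/T_j\rceil$. Since $\pi_{k,j}\le A/c$,
$$c\,\Psi(18\pi_{k,j})\le18c\,\Psi(A/c)=18A\ln(ec/A).$$
Summing over $\mathcal P$ completes the proof. ∎

No search over release patterns is needed. Each $\pi_{k,j}$ comes from one run of the busy period convolution of [7], [8] that is also used in [3], truncated at $D_k$. For integer parameters this takes pseudo-polynomially many arithmetic operations.

### C. Further Improvement: One Pattern for All Distributions

The best burst in Lemma 7 depends on the distributions. With slightly more speed, we can remove this dependence along with the factor $n$ and the logarithm.

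Assume DM priorities, so $D_1\le\dots\le D_n$, and let $\kappa=\max_iT_i/D_i$. Fix $0<\varepsilon\le1$. Let $K$ be the least power of two with $K\ge5/\varepsilon$, so $K<10/\varepsilon$. Put $\eta=1/K$ and $b=1+\eta$.

Let $P_i$ be the least number $2^j$, $j\in\mathbb Z$, with $P_i\ge KT_i$. Define
$$T_i^\circ=\frac{P_i}{\lfloor P_i/T_i\rfloor},\qquad P=\max_iP_i .$$
Then $T_i\le T_i^\circ\le bT_i$ and $P_i<2KT_i$. In particular, $P<20\max_iT_i/\varepsilon$.

**Definition 5.** In the pattern $\xi^\circ$, job number $y=0,1,\dots$ of $\tau_i$ is released at $\eta D_i+yT_i^\circ$. A *round* consists of the jobs released in one interval $[jP,(j+1)P)$.

All rounds are translates of one another. Let $q$ be the probability that one round, run alone at speed $1$, has a miss. The rounded periods make the tasks realign regularly at every time scale. The offsets $\eta D_i$ keep a very short low-priority job from finishing before the interference has built up.

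Let $\xi$ be any pattern with releases in $[0,H)$, and draw $\theta$ uniformly from $[0,P)$. Give the execution time of the job of $\tau_i$ released at $r$ in $\xi$ to job number
$$\big\lfloor(br+\theta)/T_i^\circ\big\rfloor$$
of $\tau_i$ in $\xi^\circ$. This map is injective because $bT_i\ge T_i^\circ$. All other jobs of $\xi^\circ$ receive independent execution times.

**Lemma 9.** Fix execution times for which $\xi$ has a miss at speed $1+\varepsilon$. With probability at least $1/(2\kappa K^3)$ over $\theta$, one of the first $3\lceil H/P\rceil$ rounds has a miss when run alone at speed $1$.

*Proof.* By Lemma 1, there are $k$ and $s\in[0,H)$ such that, in $\xi$,
$$W_k[s,s+t)>(1+\varepsilon)t\quad\text{for all }t\in(0,D_k].\tag{7}$$
Let $Q=\max_{i\le k}P_i$. Then $Q$ divides $P$, each $T_i^\circ$ with $i\le k$ divides $Q$, and $KD_k\le Q<2\kappa KD_k$.

Write $bs+\theta=g+d$, where $g$ is a multiple of $Q$ and $0\le d<Q$. Since $d$ is uniform, $d<\eta^2D_k$ holds with probability at least $1/(2\kappa K^3)$. Assume that it does.

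Take $u\in(\eta D_k,bD_k]$ and put $t=u(1-\eta b)/b^2$, so that $0<t\le D_k$. Consider a job of $\tau_i$, $i\le k$, released in $\xi$ at $s+x$ with $0\le x<t$. Its image is released at $g+\eta D_i+z$, where
$$z=T_i^\circ\big\lfloor(d+bx)/T_i^\circ\big\rfloor .$$
If $z=0$, then $\eta D_i+z\le\eta D_k<u$. Otherwise $z\ge D_i$, and since $d<\eta u$,
$$\eta D_i+z\le bz\le bd+b^2x<b\eta u+b^2t=u.$$
So the image is released in $[g,g+u)$.

For $\eta\le1/5$ we have $(1+5\eta)(1-\eta b)\ge b^2$. Since $\varepsilon\ge5\eta$, (7) shows that in $\xi^\circ$
$$W_k[g,g+u)>(1+\varepsilon)t\ge u .$$
This is condition (1) at speed $1$ for the job of $\tau_k$ released at $g+\eta D_k$.

All jobs involved are released in $[g,g+Q)$, so they lie in one round. Since $g<bH+P$, that round is among the first $3\lceil H/P\rceil$. ∎

**Theorem 4.** Under DM priorities, for $0<\varepsilon\le1$, all execution time distributions and all $H\ge P$,
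$$\frac{\mathrm{WCMFP}_{1+\varepsilon}(H)}{24\,\kappa K^3}\ \le\ \mathrm{MFP}^{\xi^\circ}(H)\ \le\ \mathrm{WCMFP}_1(H).$$

*Proof.* The second inequality holds because $\xi^\circ$ is a legal pattern.

For each fixed $\theta$, the jobs of $\xi^\circ$ receive independent execution times with the correct distributions. So the probability that one of the first $3\lceil H/P\rceil$ rounds has a miss when run alone is at most $3\lceil H/P\rceil q$. Lemma 9 applies to every $\xi$, and therefore
$$\mathrm{WCMFP}_{1+\varepsilon}(H)\le\min\big\{1,\ 6\kappa K^3\lceil H/P\rceil q\big\}\le12\kappa K^3\min\big\{1,\lfloor H/P\rfloor q\big\}.$$
On the other hand, Lemma 1 and the independence of the rounds give
$$\mathrm{MFP}^{\xi^\circ}(H)\ge1-(1-q)^{\lfloor H/P\rfloor}\ge\tfrac12\min\big\{1,\lfloor H/P\rfloor q\big\}.$$
Combining the two estimates proves the first inequality. ∎

For RM scheduling with implicit deadlines, the factor is $O(\varepsilon^{-3})$. It does not depend on the number of tasks, the periods, the distributions, or how rare the failures are.

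## VI. Evaluations

We evaluate the bounds analytically, by constructing task sets on which their losses occur. We report no experiments.

### A. Dependence on the Number of Tasks

**Proposition 1.** For every $k\ge2$ and $0<p<1$, some task set has $\pi_k=p$ and $\mathrm{WCDFP}_k\ge1-(1-p)^k$.

*Proof.* Let all periods and deadlines be $1$. Let $\mathcal C_1=1$ with probability $p$ and $1/2$ otherwise. Let $\mathcal C_i=2^{-i}$ for $1<i<k$, and $\mathcal C_k=2^{-(k-1)}$. The smallest execution times sum to $1$, so $\pi_k=p$.

Release $\tau_1$ at the integers $y\ge0$, and each other $\tau_i$ at $y+\frac12+2^{-i}$. Put $G_{i,y}=(y+\frac12,\ y+\frac12+2^{-i})$, and ignore isolated instants. Task $\tau_i$ is released at the midpoint of $G_{i-1,y}$. By induction on $i<k$, all positive times outside the intervals $G_{i,y}$ are level-$i$ busy.

Let $1<i<k$, and suppose $G_{i-1,y}$ is level-$(i-1)$ busy. The job of $\tau_i$ released in it gets no service before $y+\frac32$. Then both $G_{i,y}$ and $G_{i,y+1}$ are level-$i$ busy. So a long job of $\tau_1$ at $y$ makes $G_{k-1,y},\dots,G_{k-1,y+k-2}$ level-$(k-1)$ busy.

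The job of $\tau_k$ released in $G_{k-1,k-2}$ needs half of that interval and half of $G_{k-1,k-1}$. It therefore misses if any of the first $k$ jobs of $\tau_1$ is long. ∎

**Proposition 2.** For every $n\ge2$, some RM task set with $H=\max_iT_i=nT_{\min}$ has $A=1/n$ and $\mathrm{WCMFP}(H)\ge nA/2$.

*Proof.* Let $T_1=D_1=1$, with $\mathcal C_1=1$ with probability $1/n$ and $1/2$ otherwise. For $i\ge2$, let $T_i=n$, $D_i=1$ and $\mathcal C_i=1/(2n)$. With $H=n$ we get $A=1/n$.

Release $\tau_1$ at every integer and $\tau_i$ at time $i-1$. Then $\tau_i$ misses whenever the job of $\tau_1$ released with it is long. So a miss has probability at least $1-(1-1/n)^{n-1}\ge1/2$. ∎

Thus the upper bounds of Theorem 1 and of the RM case of Theorem 3 are tight up to their logarithms and constants.

### B. Necessity of the Extra Speed

**Theorem 5.** Let $n\ge4$ be even, let all periods and deadlines be $1$, and let $H\ge2$ be an integer. For every pattern $\xi$ there are execution time distributions such that, for all $0\le\varepsilon\le n^{-3}$, the value $\mathrm{WCMFP}_{1+\varepsilon}(H)$ is positive and
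$$\mathrm{WCMFP}_{1+\varepsilon}(H)\ge\frac n{12}\,\mathrm{MFP}^\xi(H).$$

*Proof.* Put $m=n/2$ and $\gamma=n^{-3}$. We will choose weights $w_1,\dots,w_m\ge1/n$ with sum $1$. For $i\le m$, a job of $\tau_i$ is *long*, with execution time $(1+\gamma)w_i$, with probability $p$. Every other job, including all jobs of $\tau_{m+1},\dots,\tau_n$, has execution time $\gamma/n$.

*A bad pattern.* Release $\tau_i$ and $\tau_{m+i}$ at $y+w_1+\dots+w_{i-1}$, for $y=0,\dots,H-1$. List the $mH$ jobs of $\tau_1,\dots,\tau_m$ in release order. Suppose $m$ consecutive ones are long, and the first of them belongs to $\tau_i$ and is released at $s$. Then $W_{m+i}[s,s+t)>(1+\gamma)t$ for $0<t\le1$, so Lemma 1 gives a miss at speed $1+\varepsilon$.

There are $mH-m+1>mH/2$ such runs. Each has probability $p^m$, and any two together have probability at most $p^{m+1}$. For small enough $p>0$, therefore,
$$\mathrm{WCMFP}_{1+\varepsilon}(H)\ge mHp^m/2.\tag{8}$$

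*The given pattern.* Restrict $\xi$ to $[0,H)$. Let $E[s,u)$ be the set of indices $i\le m$ with a release in $[s,u)$, and let $w(E)$ denote the total weight of a set $E$. Call a release time $s$ of one of $\tau_1,\dots,\tau_m$ *dangerous* if
$$w(E[s,s+t))>t-2\gamma\quad\text{for all }t\in(0,1].$$

A half-open interval of length at most $1$ contains at most one release of each task. The work released in it exceeds the weight of its long jobs by at most $2\gamma$. By Lemma 1, a miss at speed $1$ thus gives a time $s$ such that the long jobs in $[s,s+t)$ have weight greater than $t-2\gamma$ for all $t\in(0,1]$.

Since $2\gamma<1/n$, the case $t=1$ forces the next job of each of $\tau_1,\dots,\tau_m$ to be long. The first release of these tasks at or after $s$ is dangerous. Hence $\mathrm{MFP}^\xi(H)$ is at most $p^m$ times the number of dangerous times.

Suppose $s<s'$ are both dangerous, with $\Delta=s'-s\le1/2$, and let $E=E[s,s')$. Then $w(E)>\Delta-2\gamma$. No task in $E$ is released in $[s',s+1)$, so also $1-w(E)>1-\Delta-2\gamma$. Thus
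$$|w(E)-\Delta|<2\gamma,\tag{9}$$
and $E$ is a nonempty proper subset of $\{1,\dots,m\}$.

*Choosing the weights.* Take $z_1,\dots,z_m$ independent and uniform on $[0,1/n]$. Put $z_{m+1}=z_1$ and $w_i=1/m+z_i-z_{i+1}$. For a nonempty proper subset $E$, some $z_i$ has coefficient $\pm1$ in $w(E)$. So (9) has probability at most $4\gamma n$.

At most $m^2H$ pairs of release times of $\tau_1,\dots,\tau_m$ are within $1/2$ of each other. For some choice of weights, at most $4\gamma nm^2H=H$ of these pairs consist of two dangerous times. In addition, at most $2H$ dangerous times have no dangerous successor within $1/2$. Therefore $\mathrm{MFP}^\xi(H)\le3Hp^m$, and (8) completes the proof. ∎

At equal speeds, no pattern chosen without knowing the distributions is within a constant factor of the worst case. Taking $n$ close to $\varepsilon^{-1/3}$ also shows that the factor in Theorem 4 must grow at least like $\varepsilon^{-1/3}$, for any such pattern.

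## VII. Related Work

Probabilistic schedulability analysis is surveyed in [9]. For periodic tasks with known offsets, response time distributions can be computed by convolution [7], and [10] studies stable systems with random inter-arrival times. Sporadic tasks add a maximization over release patterns. After the synchronous analysis of [4] was refuted, the safe workload bounds of [2] became the basis of work on dependent execution times [11] and on faster convolution [12].

The closest work is [3]. From it we take the idea of comparing an arbitrary busy period with the tail of the synchronous one. The backward extension behind Lemma 2 originates in [2]. We are not aware of an earlier two-sided estimate for this model whose loss is polynomial in $n$ and only logarithmic in the time parameters.

Measures beyond a single job have also been studied. They include lifetime guarantees under transient faults [13], deadline miss rates [14], and the mean time to failure of weakly-hard systems with a given failure probability per iteration [15].

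Several of our tools are classical. Describing a backlog through the reversed input goes back to Loynes [16]. The construction in Section V-C combines period transformation, as used by Han and Tyan [17], with the shifting technique of Hochbaum and Maass [18].

## VIII. Conclusions

For constrained-deadline sporadic tasks with independent execution times, synchronous busy periods determine the worst-case mission failure probability from both sides. The loss is $O(n)$ times a logarithm under RM, and $O(n^2)$ times a logarithm for any priority order. Under DM and with speed augmentation $1+\varepsilon$, one periodic pattern is worst for all distributions, up to a factor $O(\kappa/\varepsilon^3)$, on missions of at least one round.

The constants are not optimized, and Theorem 1 does not improve on [3] for every task set, so the smaller of the two bounds should be used. We do not know whether the logarithms in Theorems 1–3 can be removed, or whether $n^2$ can be reduced to $n$ for arbitrary priorities. The best exponent of $1/\varepsilon$ in Theorem 4 lies between $1/3$ and $3$.
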